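# Parallel Awareness Propagation on Cyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gonzalez, Low and Guestrin measure the progress of message passing by *awareness*. They prove that on a chain of $n$ vertices, $p$ processors need $\Theta(n/p+\tau)$ time to make every vertex aware of all vertices within distance $\tau$. We ask what the same task costs on an arbitrary graph, and show that the worst-case penalty is a factor of $\Theta(\sqrt{\log n})$. Every connected graph has a schedule with running time $O(\sqrt{\log n}\,(|E|/p+\tau))$, and adding a matching to a chain can force this much. Sparse covers give only the factor $O(\log n/\log\log n)$. We also build efficient schedules in a network that does not know its own topology. As a consequence, when edges have identifiers and message size is unrestricted, every $\tau$-round distributed algorithm can be simulated in $O(\tau+\operatorname{polylog} n)$ rounds with $n\operatorname{polylog} n$ messages.

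**Keywords:** Parallel Algorithms, Message Scheduling, Belief Propagation, Awareness, Local Broadcast

## 1. Introduction

A vertex can use a piece of evidence only after a sequence of messages has delivered it. Gonzalez et al. (2009) call this relation awareness and base their analysis of parallel belief propagation on it. On a chain, the synchronous schedule takes $\Theta(n\tau/p+\tau)$ time to spread awareness to distance $\tau$. Their local forward-backward sweeps, called Splashes, reduce this to the optimal $\Theta(n/p+\tau)$. They argue informally that chains are the hardest case, and then apply Splashes to cyclic graphs.

Their definition of awareness makes sense on every graph. Is the time $n/p+\tau$ always attainable, and if not, how much is lost? A cycle offers alternative routes, but it also prevents one sweep from serving all the paths in a region.

We find a trade-off. Over a wide range of $s$, a schedule with $s\tau$ rounds needs about $(\log n)/s$ messages per vertex in the worst case, and this many suffice. The two losses balance at $s=\sqrt{\log n}$. Our contributions are:

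- A lower bound on the number of messages for any number of rounds, on graphs of maximum degree three (Theorem 4.3).
- The Pulse operation and the Parallel Pulse algorithm, which match this bound whenever $s=\Omega(\log\log n)$ (Theorem 5.4).
- The tight worst-case overhead $\Theta(\sqrt{\log n})$ relative to the chain (Theorem 5.5).
- A formula for the worst-case running time in terms of $n$, $\tau$ and $p$. It is tight up to constants outside a narrow window, and within $O(\log\log n)$ inside it (Theorem 5.6).
- A distributed version, which removes the factor $\tau$ from the message bound of Bitton et al. (2019) (Theorem 6.1 and Corollary 6.2).

## 2. Computational Models

Throughout, $G=(V,E)$ is a connected graph with $n$ vertices and distance function $d$. Logarithms are to base two. Until Sec. 6, $\tau$ is an integer with $1\le\tau<n$, and we write

$$L=\log(2n/\tau)>1 .$$

### 2.1 Schedules

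A **schedule** is a sequence of rounds. Each round is a set of directed edges, called messages. The **depth** of a schedule is its number of rounds, and its **work** is its total number of messages. A walk is **traversed** if its edges are sent, in order, in strictly increasing rounds.

**Definition 2.1 (Awareness)** *Vertex $v$ is aware of vertex $u$ if $u=v$ or some walk from $u$ to $v$ is traversed. A schedule is $\tau$-aware if it makes $v$ aware of $u$ whenever $d(u,v)\le\tau$.*

Erasing the loops of a traversed walk leaves a traversed path, so this agrees with Definition 4.1 of Gonzalez et al. (2009). As in their analysis, each message takes unit time. Let $T_p(G,\tau)$ be the least depth of a $\tau$-aware schedule with at most $p$ messages per round.

Adding messages or splitting a round into several rounds preserves awareness. As in Brent (1974), a $\tau$-aware schedule of depth $T$ and work $W$ therefore gives

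$$T_p(G,\tau)\le W/p+T. \tag{2.1}$$

### 2.2 Awareness and Inference

On a cyclic graph, awareness alone does not make ordinary sum-product messages accurate. It instead characterizes the communication patterns that suffice when the contents of the messages are unrestricted. Consider pairwise models on $G$ in which each vertex initially holds its unary factor and the factors of its incident edges.

**Proposition 2.2 (Awareness Characterizes Local Inference)** *Fix a schedule. Message contents can be chosen so that, for every model, each vertex outputs its belief after $\tau$ synchronous iterations from uniform messages, if and only if the schedule is $\tau$-aware.*

**Proof** The belief at $v$ is a function of the data held within distance $\tau$ of $v$. If every message carries all that its sender knows, a $\tau$-aware schedule delivers those data.

Conversely, suppose $d(u,v)\le\tau$ and $v$ is not aware of $u$. Use binary variables, put nearly deterministic equality factors on a shortest path from $u$ to $v$, and let the unary factor at $u$ strongly favor one value. Make all other factors constant. The belief at $v$ is then its exact marginal, which is concentrated on the favored value. Changing that value changes nothing that $v$ receives. ■

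Our lower bound therefore applies to every algorithm that computes these beliefs with a fixed schedule. Our upper bounds count messages and not bits, and using them for general inference requires long messages.

## 3. Synchronous and Cover-Based Schedules

The synchronous schedule sends every directed edge in each of $\tau$ rounds. It has depth $\tau$ and work $2|E|\tau$. Later analysis of parallel belief propagation by Aksenov et al. (2020) bounds wasted updates on trees.

The direct generalization of the optimal chain schedule covers every ball of radius $\tau$ by a tree and runs one forward-backward sweep on each tree. The sparse covers of Awerbuch and Peleg (1990) then give depth $O(k\tau)$ and work $O(n^{1+1/k})$ for any $k\ge1$. The best choice of $k$ loses a factor $\Theta(\log n/\log\log n)$ against $n/p+\tau$. This is the best earlier general bound known to us. On planar graphs, the covers of Busch et al. (2007) lose only a constant.

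In distributed computing, the task is called $\tau$-local broadcast and is studied for unknown networks. Haeupler (2015) solves it in $O(\tau\log n+\log^2 n)$ rounds with $O(n)$ messages per round. Bitton et al. (2019) use $O(\tau)$ rounds and $O(\tau n^{1+\epsilon})$ messages. For global problems, Dufoulon et al. (2024) use nearly linearly many messages with a polylogarithmic slowdown.

Our techniques are closest to those for hopsets and spanners with about $n^{1+1/k}$ edges. Ben-Levy and Parter (2020) construct hopsets with stretch $O(k^\epsilon)$ and $O_\epsilon(k^{1-\epsilon})$ hops, and Neiman and Shabat (2021) prove that the product of the two must be $\Omega(k)$. Chechik and Lifshitz (2026) construct spanners with multiplicative stretch $O(\log k)$ and additive error $O(k)$. The DAG projections of Haeupler et al. (2026) also unroll a graph into an acyclic one, with overhead $n^{o(1)}$.

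At $k=\log n$ the hopset results suggest our trade-off, but they do not directly give either side of it. A hopset edge costs one unit whatever its length, while a schedule pays for the whole underlying path each time it is used. A single logarithmic factor in the size would also exceed the quantity we want to determine. In the other direction, a schedule lets information change paths wherever they meet, and such changes cost no work.

## 4. A Lower Bound for Chains with Chords

Like Neiman and Shabat (2021), we use large girth to exclude detours. The schedule must then contain every short path as a subsequence, a requirement that also arises in non-adaptive shortest path relaxation (Eppstein, 2023).

**Lemma 4.1 (Work Without Detours)** *Let $T\ge\tau$, and suppose $G$ has $n-1+c$ edges and girth greater than $2T$. Then every $\tau$-aware schedule of depth at most $T$ has work at least $c\tau$.*

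**Proof** A path with at most $\tau$ edges is the only path of length at most $T$ between its ends. Hence every such path is traversed.

For a directed edge $e$, let $a_t(e)$ be the largest $k\le\tau$ such that every path that ends with $e$ and has at most $k$ edges is traversed in the first $t$ rounds. Then $a_0(e)=0$ and $a_T(e)=\tau$, and $a_t(e)$ increases only when $e$ is sent.

If $f=(x,u)$ and $e=(u,v)$ with $x\ne v$, then

$$a_t(e)\le a_{t-1}(f)+1. \tag{4.1}$$

To see this, take a path that ends with $f$ and has fewer than $a_t(e)$ edges. By the girth assumption, appending $e$ gives another path. The longer path is traversed by round $t$, so the original is traversed by round $t-1$.

Label a message $e$ sent in round $t$ with $a_t(e)$. Fix $k\in\{1,\dots,\tau\}$ and an oriented cycle. Let $t$ be the first round in which an edge $e$ of this cycle has $a_t(e)\ge k$. Then $e$ is sent in round $t$, and Eq. (4.1) applied to its predecessor shows that its label is exactly $k$.

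Deleting all edges that carry a message labeled $k$ therefore leaves a forest. Each of the $\tau$ labels must occur at least $c$ times. ■

**Lemma 4.2 (Adding Chords)** *Let $\ell$ and $T$ be positive integers, and suppose $M=\lfloor n/\ell\rfloor\ge4\cdot4^{2T/\ell}$. Then a matching of at least $M/4$ chords can be added to the $n$-vertex chain so that the girth exceeds $2T$.*

**Proof** Mark the vertices $\ell,2\ell,\dots,M\ell$, and call a marked vertex free if it has no chord. While two free vertices are at distance greater than $2T$ in the current graph, join them by a chord. Every cycle created is longer than $2T$.

Suppose a free vertex $x$ remains at the end. All free vertices are within distance $2T$ of $x$. A shortest path from $x$ to a marked vertex consists of $i\le2T/\ell$ chain segments of length $\ell$. Each segment goes left or right, and is followed by at most one chord. The number of free vertices is thus at most

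$$\sum_{0\le i\le 2T/\ell}4^i\le2\cdot4^{2T/\ell}\le M/2 .$$

So at least $M/2$ marked vertices are matched. ■

**Theorem 4.3 (Work-Depth Lower Bound)** *For every integer $T\ge\tau$, there is a connected $n$-vertex graph of maximum degree at most three on which every $\tau$-aware schedule of depth at most $T$ has work*

$$\Omega\big(n+n\tau\min\{1,\,L/T\}\big).$$

**Proof** Every vertex must receive a message, so the work is at least $n$. This proves the claim when $\tau L\le8T$.

Otherwise $L>8$, and $\ell=\lceil 8T/L\rceil$ is at most $\tau$. Therefore

$$\lfloor n/\ell\rfloor\ge \frac{n}{2\tau}=2^{L-2}\ge 2^{L/2+2}\ge4\cdot4^{2T/\ell}.$$

Lemmas 4.1 and 4.2 give a graph that needs work at least $n\tau/(8\ell)$. Finally, $\ell\le16\max\{1,T/L\}$. ■

## 5. The Pulse Algorithm

The algorithm assigns each vertex a level. For each level it repeats an operation called a Pulse, which moves information from the vertices of that level in every direction at speed $\Omega(1/s)$. Pulses of higher level reach farther and run less often.

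Several ingredients are borrowed. Density thresholds that are roughly squared at each level come from Elkin and Peleg (2004) and Thorup and Zwick (2006). Following a shortest path by jumps whose length depends on the current vertex comes from Ben-Levy and Parter (2020). Level zero uses the ball growing of Awerbuch (1985). We form the levels from the top down, so that the radius grows by a factor of only $2+O(1/s)$ per level.

### 5.1 Assigning Levels

Fix integers $s\ge1$ and $1\le\ell<n$. Let $X\subseteq V$ be a maximal set with pairwise distances greater than $2\ell$. Every vertex is within $2\ell$ of $X$. The balls of radius $\ell$ around the points of $X$ are disjoint, and each has more than $\ell$ vertices, so

$$|X|\le n/\ell. \tag{5.1}$$

For $j\ge1$, define

$$r_j=80s\ell\cdot2^{(1+1/s)(j-1)},\qquad D_j=2^{\,s(2^j+2j+9)} .$$

Note that $(2+1/s)\,r_j\le r_{j+1}\le4r_j$.

Call $S\subseteq X$ **$j$-dense** if every point of $S$ has at least $D_j$ points of $S$, counting itself, within distance $r_j$. A union of $j$-dense sets is $j$-dense. Let $J$ be the largest $j$ with $D_j\le|X|$, or $J=0$ if there is none.

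```
Algorithm 1: Assigning Levels
  U ← X
  for j = J, J−1, ..., 1 do
      X_j ← union of all j-dense subsets of U
      U ← U \ X_j
  X_0 ← U
```

Alg. 1 partitions $X$ into sets $X_0,\dots,X_J$ with two properties:

- **(Dense)** For $j\ge1$, the set $X_j$ is $j$-dense.
- **(Sparse)** For $j\ge0$, no nonempty subset of $X_j$ is $(j+1)$-dense.

The second property holds for $j<J$ because such a subset would have been placed in $X_{j+1}$. It holds for $j=J$ because $D_{J+1}>|X|$.

Each vertex chooses a point of $X$ within distance $2\ell$, and has **level** $j$ if that point is in $X_j$. Empty levels are ignored from now on.

### 5.2 The Pulse Operation

A Pulse of level $j$ gathers information at a set of centers $A_j$, exchanges it between nearby centers, and scatters it again. At level zero we take $A_0=X_0$, and the exchange runs along trees.

**Lemma 5.1 (Trees at Level Zero)** *Let $\Gamma$ be the graph on $X_0$ that joins points at distance at most $6\ell$. There are rooted trees in $\Gamma$, each of height at most $13s$ and with at most $2|X_0|$ vertices in total, such that any two neighbors in $\Gamma$ lie in a common tree.*

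**Proof** Start with $U=X_0$ and repeat the following until $U$ is empty. By (Sparse), some $x\in U$ has fewer than $D_1=2^{13s}$ points of $U$ within distance $r_1$. Let $B_i$ be the ball of radius $i$ around $x$ in $\Gamma[U]$. Since $13s\cdot6\ell\le r_1$, we have $|B_{13s}|<2^{13s}$. Hence $|B_{i+1}|\le2|B_i|$ for some $i<13s$. Output a breadth first search tree of $B_{i+1}$, and delete $B_i$ from $U$.

The deleted sets partition $X_0$, which gives the size bound. Two neighbors both lie in $B_{i+1}$ at the first step that deletes either of them. ■

At higher levels, the centers are so few that we can connect every nearby pair directly. We choose them by the standard random construction of a dominating set (Alon and Spencer, 2016).

**Lemma 5.2 (Centers at Higher Levels)** *For $j\ge1$, there is a set $A_j\subseteq X_j$ such that every point of $X_j$ is within distance $r_j$ of $A_j$, and at most $|X_j|/s$ pairs of distinct points of $A_j$ are within distance $r_{j+1}$.*

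**Proof** Call a pair close if its distance is at most $r_{j+1}$. By (Sparse), the points of $X_j$ can be removed one at a time so that each is in fewer than $D_{j+1}$ remaining close pairs when it is removed. So $X_j$ has at most $D_{j+1}|X_j|$ close pairs.

Sample each point of $X_j$ independently with probability $\pi=2\ln D_j/D_j$. Let $A_j$ consist of the sampled points, together with the points of $X_j$ that have no sampled point within distance $r_j$. By (Dense), a point is of the second kind with probability at most $(1-\pi)^{D_j}\le D_j^{-2}$. Since $\log D_j\ge13$, a given pair lies in $A_j$ with probability at most

$$\pi^2+2D_j^{-2}\le 2(\log D_j)^2/D_j^2 .$$

Now $\log D_j\le s\,2^{j+3}$ and $D_{j+1}/D_j^2=2^{-s(2j+7)}$. The expected number of close pairs in $A_j$ is therefore at most

$$|X_j|\,s^2\,2^{-(s-1)(2j+7)}\le|X_j|/s,$$

where we used $s\le2^{s-1}$. Some outcome meets this bound. ■

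```
Algorithm 2: Pulse(j)
  F ← breadth first search forest of G with roots A_j, cut off at depth r_{j+1}
  // Gather
  Send along each edge of F toward its root, deepest edges first
  // Exchange
  if j = 0 then
      forall trees of Lemma 5.1 do in parallel
          Sweep from the leaves to the root and back, allowing 6ℓ rounds
          to follow a shortest path of G for each tree edge
  else
      forall pairs of centers within distance r_{j+1} do in parallel
          Send along a shortest path between them, in both directions
  // Scatter
  Send along each edge of F away from its root, shallowest edges first
```

Define the **reach** of a Pulse by $h_0=\ell$ and $h_j=\lfloor r_j/(4s)\rfloor$ for $j\ge1$. Since $r_1=80sh_0$ and $h_j\ge r_j/(8s)$ for $j\ge1$, we have

$$r_{j+1}\le80\,s\,h_j\qquad\text{for all } j\ge0. \tag{5.2}$$

**Lemma 5.3 (Pulse Awareness)** *Pulse($j$) has depth at most $4r_{j+1}$ and work at most $26n+2r_{j+1}|X_j|/s$. If $u$ has level $j$ and $d(u,v)\le h_j$, it makes $v$ aware of $u$, whatever the level of $v$.*

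**Proof** The gather and the scatter each take at most $r_{j+1}$ rounds and $n$ messages. For $j=0$, the exchange takes at most $2\cdot13s\cdot6\ell\le2r_1$ rounds. By Eq. (5.1) it sends at most $2\cdot2|X_0|\cdot6\ell\le24n$ messages. For $j\ge1$, the exchange takes at most $r_{j+1}$ rounds and $2r_{j+1}|X_j|/s$ messages.

Put $r_0=0$. Then

$$d(u,A_j)\le r_j+2\ell,\qquad d(v,A_j)\le r_j+2\ell+h_j\le r_{j+1}.$$

So $u$ and $v$ both lie in $F$. Their roots $a$ and $b$ are nearest centers to them, which gives

$$d(a,b)\le2r_j+4\ell+2h_j .$$

For $j=0$ the right side is $6\ell$, so $a$ and $b$ coincide or share a tree. For $j\ge1$, both $4\ell$ and $2h_j$ are at most $r_j/(2s)$, so $d(a,b)\le(2+1/s)r_j\le r_{j+1}$. In either case, the three phases traverse a walk from $u$ to $a$, then to $b$, and then to $v$. ■

### 5.3 The Parallel Pulse Algorithm

The levels run simultaneously, without waiting for one another. Define

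$$w=(1+L/s)^{1+1/s}.$$

```
Algorithm 3: Parallel Pulse(τ, s)
  if τ < w then run the synchronous schedule for τ rounds and stop
  ℓ ← ⌊τ/w⌋ ;  T ← 8000·s·τ
  Construct X, the levels, the centers and the trees
  forall levels j do in parallel
      Pad Pulse(j) with empty rounds to length t_j = ⌈4·r_{j+1}⌉
      Run it ⌊T/t_j⌋ times in succession
```

**Theorem 5.4 (Parallel Pulse Work and Depth)** *For every connected graph and every integer $s\ge1$, Alg. 3 is $\tau$-aware, has depth at most $8000s\tau$, and has work $O(|E|\min\{\tau,w\})$. If $\tau\ge w$, its work is $O(nw)$.*

**Proof** The case $\tau<w$ is immediate. Since $n\le2|E|$, it remains to prove awareness and the bound $O(nw)$ when $\tau\ge w$. In that case $\tau/(2w)\le\ell\le\tau/w$.

We first bound the largest radius. By Eq. (5.1) and $w\le(1+L)^2$,

$$\log|X|\le L+\log w\le3L .$$

If $J\ge1$, then $s2^J\le\log D_J\le3L$. So $2^J\le3(1+L/s)$ in all cases, and

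$$r_{J+1}=80s\ell\,(2^J)^{1+1/s}\le720\,s\ell w\le720\,s\tau. \tag{5.3}$$

Next let $d(u,v)\le\tau$, and fix a shortest path from $u$ to $v$. Put $u_0=u$. If $u_i\ne v$ has level $j$, let $u_{i+1}$ be the vertex $h_j$ steps farther along the path, or $v$ if fewer steps remain.

Any $2t_j$ consecutive rounds among the first $T$ contain a complete Pulse($j$), and $2t_j\le10r_{j+1}$. By Lemma 5.3, awareness of $u$ thus passes from $u_i$ to $u_{i+1}$ within $10r_{j+1}$ rounds. By Eq. (5.2), each jump other than the last takes at most $800s$ rounds per edge of the path. By Eq. (5.3), the last takes at most $7200s\tau$ rounds. The total is at most $T$, so $v$ becomes aware of $u$.

Finally, Pulse($j$) runs at most $T/r_{j+1}$ times. The radii at least double and the sets $X_j$ partition $X$, so the work is at most

$$\sum_{j=0}^{J}\frac{T}{r_{j+1}}\left(26n+\frac{2r_{j+1}|X_j|}{s}\right)\le\frac{52nT}{r_1}+\frac{2T|X|}{s}\le\frac{3nT}{s\ell}=O(nw).$$

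■

If $s\ge\log(1+L)$, then $(1+L/s)^{1/s}\le2$, and so

$$w\le2(1+L/s). \tag{5.4}$$

On graphs of bounded degree the work is then $O(n\min\{\tau,1+L/s\})$. This matches Theorem 4.3 at depth $\Theta(s\tau)$.

### 5.4 Worst-Case Optimality of Parallel Pulse

We can now answer the question posed in the introduction.

**Theorem 5.5 (Overhead Relative to the Chain)** *For every connected graph and all $\tau$ and $p$,*

$$T_p(G,\tau)=O\left(\sqrt{\log n}\,\left(\frac{|E|}{p}+\tau\right)\right),$$

*and $|E|$ may be replaced by $n$ when $\tau\ge3\sqrt L$. Conversely, if $\sqrt{\log n}\le\tau\le\sqrt n$ and $p=\lceil n/\tau\rceil$, some connected $n$-vertex graph of maximum degree at most three has*

$$T_p(G,\tau)=\Omega\left(\sqrt{\log n}\,\left(\frac np+\tau\right)\right).$$

**Proof** Take $s=\lceil2\sqrt L\rceil$, which is at least $\log(1+L)$. Eq. (5.4) gives $w\le3\sqrt L$. The upper bounds follow from Theorem 5.4 and Eq. (2.1).

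For the lower bound, let $T^*=T^*(n,\tau,p)$ be the maximum of $T_p(G,\tau)$ over connected $n$-vertex graphs of maximum degree at most three. The chain shows that $T^*\ge\tau$. Every graph in the class has a $\tau$-aware schedule of depth at most $T^*$ and work at most $pT^*$. Theorem 4.3 therefore gives $pT^*=\Omega(n+n\tau\min\{1,L/T^*\})$. Solving for $T^*$, we obtain, for all $\tau$ and $p$,

$$T^*=\Omega(\Phi),\qquad \Phi=\frac np+\tau+\min\left\{\frac{n\tau}{p},\ \sqrt{\frac{n\tau}{p}\log\frac{2n}{\tau}}\right\}. \tag{5.5}$$

For the stated parameters, $n/p=\Theta(\tau)$ and $L=\Theta(\log n)$. The last term of $\Phi$ is then $\Omega(\tau\sqrt{\log n})$. ■

The first two terms of $\Phi$ are the running time on a chain, and the third is the cost of cycles. No further term is needed over most of the parameter range.

**Theorem 5.6 (Worst-Case Running Time)** *For all $n$, $\tau$ and $p$, we have $T^*=\Omega(\Phi)$ and $T^*=O(\Phi+\tau\log(1+L))$. For any fixed $\delta>0$, we have $T^*=\Theta(\Phi)$ whenever*

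$$\frac{\tau p}{n}\le\frac{L}{\log^2(1+L)}\qquad\text{or}\qquad\frac{\tau p}{n}\ge L^{1+\delta}.$$

**Proof** The lower bound is Eq. (5.5). Write $q=n/p$. The synchronous schedule takes time $O(q\tau+\tau)$. By Eqs. (2.1) and (5.4), Alg. 3 with $s=\lceil\max\{\log(1+L),\sqrt{qL/\tau}\}\rceil$ takes time

$$O(s\tau+q+qL/s)=O\big(q+\tau\log(1+L)+\sqrt{q\tau L}\big).$$

The better of these two schedules gives the general upper bound. Under the first condition, $\tau\log(1+L)\le\sqrt{q\tau L}$, so the middle term can be dropped. Under the second, take $s=\lceil1/\delta\rceil$. Then $w\le(2L)^{1+\delta}$, and the time is $O(s\tau+qw)=O(\tau)$. ■

Like the chain algorithm of Gonzalez et al. (2009), the schedule need not be given $\tau$. For $i=0,1,2,\dots$, run an optimal $p$-processor schedule for the largest radius attainable in time $2^i$. For every $\tau$ simultaneously, this is $\tau$-aware by time $4T_p(G,\tau)$.

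## 6. The Distributed Pulse Algorithm

So far the schedule has been computed from the whole graph. We now place a processor at each vertex and charge for the construction as well. We use the synchronous LOCAL model, in which message size and local computation are unrestricted. Vertices have distinct identifiers, start together, and know $n$, $\tau$ and their incident edges. Here $\tau$ may be any positive integer.

### 6.1 Partitioning the Graph

We use the random partition of Miller et al. (2013). Each vertex $c$ draws an independent exponential shift $\xi_c$ with mean $\sigma$. Each vertex $v$ joins the center $c$ that minimizes $d(c,v)-\xi_c$. We need two facts from their analysis:

1. Every cluster contains a shortest path from its center to each of its members, of length at most $\max_c\xi_c$.
2. At a fixed vertex $v$, the two smallest values of $d(c,v)-\xi_c$ differ by more than $x$ with probability at least $e^{-x/\sigma}$.

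By the second fact and the triangle inequality, the ball of radius $\sigma$ around $v$ lies in one cluster with probability at least $e^{-2}$.

Suppose all shifts are at most a known bound $R$. The partition is then computed by a breadth first search in which $c$ starts at time $R-\xi_c$, with fractional parts used to break ties. Each vertex announces its cluster to its neighbors once. This takes $O(R)$ rounds and $2|E|$ messages.

### 6.2 Scheduling Within Clusters

The clusters have radius $O(\sigma\log n)$. Sweeping them whenever information must advance by $\sigma$ would lose a factor $\log n$ in time. We sweep each cluster only once, to install a Pulse schedule, and then reuse that schedule.

```
Algorithm 4: Distributed Pulse(τ)
  if τ ≤ log n then run the synchronous schedule for τ rounds and stop
  σ ← ⌈τ / log n⌉
  // Setup(σ)
  Compute Θ(log n) independent partitions in parallel
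  forall clusters C of all partitions do in parallel
      Gather the induced subgraph G[C] at the center of C
      if |C| ≤ σ then S_C ← forward-backward sweep of a spanning tree of G[C]
      else S_C ← Parallel Pulse(σ, 2) on G[C]
      Send S_C to every vertex of C
  // Propagation
  repeat ⌈τ/σ⌉ times
      Run all the schedules S_C in parallel, in a window of 16000·σ rounds
```

**Theorem 6.1 (Distributed Awareness)** *With high probability, Alg. 4 is $\tau$-aware and uses $O(\tau)$ rounds and $O(|E|\log^{7/2}n)$ messages, including the setup.*

**Proof** Assume $\tau>\log n$. By a union bound, with high probability all shifts are at most $R=O(\sigma\log n)=O(\tau)$, and every ball of radius $\sigma$ lies in some cluster. The setup then takes $O(\tau)$ rounds and $O(|E|\log n)$ messages.

Each $S_C$ is $\sigma$-aware on $G[C]$, has depth at most $16000\sigma$, and has work $O(|E(G[C])|\log^{3/2}n)$. This is immediate when $|C|\le\sigma$, and follows from Theorem 5.4 otherwise.

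If $C$ contains the ball of radius $\sigma$ around $u$, it contains a shortest path from $u$ to each vertex of that ball. So every window is $\sigma$-aware on $G$, and $\lceil\tau/\sigma\rceil$ successive windows are $\tau$-aware. These windows last $O(\tau)$ rounds in total.

There are $O(\log n)$ windows and $O(\log n)$ partitions, and the clusters of one partition are disjoint. The message bound follows. ■

### 6.3 Removing the Dependence on the Number of Edges

Suppose also that each edge has a unique identifier known to both of its endpoints. In this model, Bitton et al. (2019, Theorem 1.3) prove the following for each integer $1\le\gamma\le\log\log n$. Any task solved by a $t$-round algorithm can be solved, with high probability, in $O(3^\gamma t+6^\gamma)$ rounds with

$$t\,n^{1+2/(2^{\gamma+1}-1)}\operatorname{polylog}n \tag{6.1}$$

messages. We apply this only for polylogarithmic $t$.

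**Corollary 6.2 (Message Reduction)** *In this model, every task solved by a $\tau$-round algorithm can be solved with high probability in $O(\tau+\operatorname{polylog}n)$ rounds with $n\operatorname{polylog}n$ messages. For every fixed $\epsilon>0$, it can also be solved with high probability in $O(\tau)$ rounds with $O(n^{1+\epsilon})$ messages.*

**Proof** The output at a vertex is determined by the inputs and random bits within distance $\tau$. It therefore suffices to achieve $\tau$-awareness. We may assume that $n$ is large.

Let $\sigma_0=\lceil\log^2n\rceil$. Setup($\sigma_0$) takes $O(\log^3n)$ rounds. By Eq. (6.1) with $\gamma=\lfloor\log\log n\rfloor$, it can be carried out in $\operatorname{polylog}n$ rounds with $n\operatorname{polylog}n$ messages.

Let $H$ be the subgraph formed by the edges that the resulting schedules $S_C$ use. Each vertex knows its incident edges in $H$. In every cluster with $|C|>\sigma_0$ we have $w=O(\log^{3/2}n)\le\sigma_0$, so the last clause of Theorem 5.4 applies. Thus every $S_C$ has work $O(|C|\log^{3/2}n)$, and $H$ has $O(n\log^{5/2}n)$ edges.

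One window is $\sigma_0$-aware and lasts $16000\sigma_0$ rounds. Cutting a shortest path into pieces of length at most $\sigma_0$ gives

$$d_H(u,v)\le16000\,\big(d(u,v)+\sigma_0\big)\qquad\text{for all }u,v.$$

Running Alg. 4 on $H$ with radius $16000(\tau+\sigma_0)$ proves the first claim.

The second claim follows from the first when $\tau$ exceeds the additive polylogarithmic term. For smaller $\tau$, use Eq. (6.1) with a sufficiently large constant $\gamma$. ■

## 7. Conclusion

Chains are not the worst case for awareness, but no graph of bounded degree is worse by more than a factor of $O(\sqrt{\log n})$, and this factor is attained. The lower bound needs only a chain and a matching. The upper bound replaces a single sweep by Pulses that run at several scales at once. In an unknown network with edge identifiers, the same construction simulates any sufficiently long local computation with constant slowdown and nearly linearly many messages.

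One gap remains. For $s<\log(1+L)$, our upper and lower bounds on work differ by a factor of up to $L^{1/s}$, which produces the window in Theorem 5.6. We have not optimized the constants, and we make no claim about practical performance.
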